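# Distributed Multicommodity Flow with Almost-Linear Work per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study maximum concurrent flow and maximum-benefit flow in directed networks, where each commodity is run by its own agent and the agents see only the total load of each edge. For networks with $m$ edges in which some near-optimal solution uses paths of at most $L$ edges, Awerbuch, Khandekar and Rao obtained a $1+\epsilon$ approximation in $\tilde O(L)$ rounds with $\tilde O(m^2L)$ computation per agent.

We improve both bounds. For fixed $\epsilon$ and polynomially bounded data, our deterministic algorithms converge in $\tilde O(\min\{L,m^{1/2+o(1)}\})$ rounds, and each agent performs $m^{1+o(1)}$ arithmetic operations *over the entire execution*. The computation bound is optimal up to the factor $m^{o(1)}$. Both bounds also hold when each commodity is confined to a subgraph known only to its agent.

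## 1 Introduction

**1.1 Motivation.** Suppose that many users share a network and that each routes its own traffic. A user can measure the load on its links, but does not know who the other users are or which routes are open to them. We want a local program that brings all the users close to a global optimum. Two objectives are standard.

*Maximum concurrent flow (MCF):* route every demand so that the largest ratio of load to capacity is as small as possible.

*Maximum-benefit flow (MBF):* choose and route an amount of each commodity, within the capacities, so that the total benefit is as large as possible.

Awerbuch, Khandekar and Rao [AKR07] showed that fast convergence for these problems is compatible with polynomial local computation. Their agents compute a new blocking flow in every round, and the number of rounds is linear in the path length. They asked whether the computation could be reduced and whether the dependence on the path length could be removed. We reduce the computation almost to the cost of reading the network once. We also cap the number of rounds at about $\sqrt m$, however long the paths are. We do not obtain poly-logarithmic convergence.

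**1.2 Distributed Computation Model.** We use the billboard model of [AKR07]. There is a directed graph $G=(V,E)$ with $n$ nodes and capacities $c_e$, and there are $k$ agents. Agent $i$ has a source $s_i$, a sink $t_i\ne s_i$, and either a demand $d_i$ or a benefit $b_i$ per unit of flow. It must route inside a subgraph $G_i$, whose edges and capacities it knows. Let $m$ bound the number of edges of every $G_i$. In the original problem, $G_i=G$ and $m=|E|$.

Each agent posts an amount on each of its edges, and the billboard shows the total on each edge. In a synchronous round, an agent first reads some totals, then computes, and then changes some of its amounts. It may read only edges on which its amount is positive. There is no other communication. Like the initial pre-flow of [AKR07], the amounts posted during the execution need not conserve flow. The final amounts do.

*Complexity measures.* The convergence time $\tau$ is the number of rounds. The computation cost $\mu$ is the largest total number of operations performed by one agent. Arithmetic operations on reals and billboard accesses have unit cost.

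*Assumptions.* Capacities, demands and benefits lie in $[1,U]$. All agents know $m$, a path length $L$, an accuracy $\epsilon$ below a small absolute constant, and a number $N\ge\max\{m,|E|,k,U\}$. We assume $m\ge\max\{1/\epsilon,\ln N\}$, which can be arranged by enlarging $m$. The notation $\tilde O$ hides powers of $\log N$.

**1.3 Our results.** Call a solution *$L$-short* if it decomposes into paths of at most $L$ edges. We compete with the best $L$-short solution, although our own flows may use longer paths. Taking $L=m$ gives the unrestricted optimum. Both theorems use the assumptions of §1.2.

THEOREM 1.1. *Suppose that the demands have an $L$-short routing, and let $C^*$ be the least maximum congestion of such a routing. The deterministic algorithm in §2.3 routes all demands with congestion at most $(1+O(\epsilon))C^*$, without knowing $C^*$, and*

$$\tau(MCF)=\tilde O\Big(\min\Big\{\frac{L}{\epsilon^4},\frac{m^{1/2+o(1)}}{\epsilon^5}\Big\}\Big),\qquad \mu(MCF)=\tilde O\Big(\frac{m^{1+o(1)}}{\epsilon^7}\Big).$$

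THEOREM 1.2. *Let $B^*$ be the largest benefit of a feasible $L$-short flow. The deterministic algorithm in §3 finds a feasible flow of benefit at least $(1-O(\epsilon))B^*$, and*

$$\tau(MBF)=\tilde O\Big(\min\Big\{\frac{L}{\epsilon^4},\frac{m^{1/2+o(1)}}{\epsilon^5}\Big\}\Big),\qquad \mu(MBF)=\tilde O\Big(\frac{m^{1+o(1)}}{\epsilon^7}\Big).$$

In both algorithms an agent accesses the billboard $\tilde O(m/\epsilon^5)$ times in total. No algorithm can have $\mu=o(m)$, since a single commodity with $m$ parallel unit edges must write on $\Omega(m)$ of them.

| Reference | Rounds | Total work per agent |
|---|---|---|
| [LN93, BBR97, You01] | $\tilde O(L)$ | $\tilde O(n^L)$ |
| [AKR07] | $\tilde O(L)$ | $\tilde O(m^2L)$ |
| This paper | $\tilde O(\min\{L,m^{1/2+o(1)}\})$ | $m^{1+o(1)}$ |

Figure 1: Algorithms with approximation $1+\epsilon$, for fixed $\epsilon$ and $N=m^{O(1)}$.

**1.4 Comparison with existing work.** The closest work is [AKR07]. On a sparse network with unrestricted paths, its bounds are $\tilde O(n)$ rounds and $\tilde O(n^3)$ work per agent. Ours are $n^{1/2+o(1)}$ and $n^{1+o(1)}$. Both bounds of [AKR07] carry a factor $\epsilon^{-6}$ for MCF and $\epsilon^{-4}$ for MBF, so our work bound has a higher power of $1/\epsilon$. Our logarithmic factors also involve $U$.

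Awerbuch and Khandekar [AK09] gave a stateless algorithm, again with convergence linear in the path length. Parallel algorithms for length-constrained flows [HHS23] take work $\tilde O(m\cdot\mathrm{poly}(L))$. The parallel algorithm of [HJL+25] has no dependence on $L$, but it is centrally coordinated and is for undirected graphs.

Sequentially, both problems can be approximated in time $km^{1+o(1)}/\epsilon$ [CGS25], or with $\tilde O(k/\epsilon^2)$ minimum-cost flow computations [Rad97, Kol26]. These methods process the commodities one after another. For fixed $\epsilon$, our $k$ uncoordinated agents together do the same amount of work, up to $m^{o(1)}$.

We borrow several ideas. Edge lengths that grow with the load come from [GK98] and its predecessors, and the multiplicative step-size rule comes from [AKR07]. Our outer loops adapt the weights of Young [You01] and the rising threshold of Fleischer [Fle00]. The local computation is an $\ell_1$ interior point method in the style of [CKL+22, BLS23], and it uses the data structure of [CKL+24] as a black box. Liu [Liu25] also extracts node potentials from the certificates of that data structure. Our distinction between small and large capacities is in the spirit of [GR98].

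**1.5 Intuitive explanation of the algorithm.** To avoid starting afresh in each round, an agent would like to use a dynamic flow algorithm. The obstacle is that its problem changes in two directions: its allowed step sizes grow, which helps it, and edge lengths grow, which hurts it.

We remove the second kind of change by letting an agent keep the price it was quoted. Once it has read an edge, it may buy a small *slice* of the edge at that price at any later time. This is safe because the outstanding slices of all agents form a small fraction of the load. A slice that has been bought is a sunk cost, so the agent treats it as free. The agent's problem then changes only by insertions and cost reductions, and a single interior point computation can continue through many rounds.

Each agent also spends a small part of its budget evenly on all its edges, before it knows which it will need. Afterwards, cheap edges have large slices. Now suppose that a cheap path stays blocked for many rounds. It contains few expensive edges, so small slices can block it only rarely. When large slices block it, duality shows that the agent has made substantial progress. Balancing the two cases gives about $\sqrt m$ rounds.

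**1.6 Outline of the rest of the paper.** The framework is in §2.1 and the local routine is in §2.2. We use them to solve MCF in §2.3 and MBF in §3.

## 2 Maximum Concurrent Multicommodity Flow Problem

In this problem each agent $i$ must send $d_i$ units from $s_i$ to $t_i$ in $G_i$. The first two subsections do not depend on the objective.

**2.1 A steepest descent framework with quoted prices.** We call the amount $w_e^i$ posted by agent $i$ on edge $e$ its *reservation*. Initially $w_e^i=N^{-5}$ on every edge of $G_i$. Edges in no $G_i$ are ignored. Reservations only grow, until in the last round each agent replaces them by a flow that they dominate. Put

$$p=\Big\lceil\frac{\ln N}{\epsilon}\Big\rceil,\qquad \eta=\frac\epsilon p,\qquad \mathrm{cong}_e=\frac{\sum_i w^i_e}{c_e},\qquad l_e=\frac{\mathrm{cong}_e^{\,p-1}}{c_e},\qquad \rho=\Big(\sum_e \mathrm{cong}_e^{\,p}\Big)^{1/p}.$$

We call $l_e$ the *length* of $e$. Let $D_i$ be the least length of an $s_i$–$t_i$ path in $G_i$ with at most $L$ edges, or $\infty$ if there is none. The quantities $l_e$, $D_i$ and $\rho$ never decrease. Initially $D_i\ge N^{-6p}$ and $\rho\le e^\epsilon N^{-4}$. By Hölder's inequality,

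$$\sum_e c_el_e\le |E|^{1/p}\rho^{p-1}\le e^{\epsilon}\rho^{p-1}.\tag{2.1}$$

A *quote* for $e$ taken in round $r$ is a number at least as large as $l_e$ at the start of round $r$. Time is divided into *phases* of consecutive rounds, and increments of reservations obey two constraints.

1. (*quoted-price*) Each increment carries a quote for its edge, taken in the same phase and no later than the round in which the increment is written. Its *payment* is its size times its quote.
2. (*step-size*) For all $i$, $e$ and $r$, the increments of $w_e^i$ quoted in round $r$ or earlier and written in round $r$ or later total at most $3\eta$ times the value of $w_e^i$ at the start of round $r$.

When an increment is written, its quote may be far below the current length. The payments nevertheless control the congestion.

LEMMA 2.1. *Consider a phase with total payment $\Pi$, during which $\rho$ grows to $\rho'$.*

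*(a) We have $\rho'-\rho\le e^{3\epsilon}\,\Pi/\rho^{p-1}$.*

*(b) If an edge $e$ receives increments in the phase, and all their quotes are at most $\Lambda$, then $l_e\le e^{3\epsilon}\Lambda$ at the end of the phase.*

*Proof.* Fix $e$. Let $l_e(z)=(z/c_e)^{p-1}/c_e$, and let $W(r)$ be the total on $e$ at the start of round $r$. Sort the increments of the phase on $e$ by the rounds of their quotes. Stack them in this order on top of the total with which the phase began.

Take an increment whose quote $y$ is from round $r$. It and all increments below it were quoted by round $r$. Those written before round $r$ are counted in $W(r)$, and the others total at most $3\eta W(r)$. Hence this increment ends at height at most $(1+3\eta)W(r)$. On the interval that it occupies,

$$l_e(z)\le(1+3\eta)^{p-1}y\le e^{3\epsilon}y.$$

Applied to the top increment, this gives (b). Integrating over all increments and edges gives $(\rho'^{\,p}-\rho^p)/p\le e^{3\epsilon}\Pi$. By convexity the left side is at least $\rho^{p-1}(\rho'-\rho)$, which gives (a). ∎

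**2.2 The local routine.** In a phase, an agent either idles or makes one call $\mathrm{Route}(\lambda,\delta)$. The call tries to send a quota of $\delta$ units at a price of $\lambda$ per unit.

LEMMA 2.2. *There is a deterministic routine $\mathrm{Route}(\lambda,\delta)$, for $\lambda>0$ and $0<\delta\le N^3$, that takes a fixed number $R=\tilde O(\min\{L/\epsilon^2,\ m^{1/2+o(1)}/\epsilon^3\})$ of rounds. However the other agents raise their reservations, a call by agent $i$ has the following properties.*

*(i) It obeys both constraints of §2.1, and its increments have quotes at most $\lambda$.*

*(ii) It returns an $s_i$–$t_i$ flow of some value $v\le\delta$ that is dominated by its increments. It pays at most $\lambda(v+8\epsilon\delta)$.*

*(iii) If $v<\delta/2$, then $D_i\ge(1-4\epsilon)\lambda$ at the end of the phase.*

*(iv) It uses $\tilde O(m^{1+o(1)}/\epsilon^5)$ operations and $\tilde O(m/\epsilon^3)$ billboard accesses.*

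We say that the call *succeeds* if $v\ge\delta/2$, and that it *fails* otherwise. The rest of this subsection proves the lemma.

We use two known results. The first is that a maximum flow with polynomially bounded integer capacities can be computed deterministically in time $m^{1+o(1)}$ [BCK+23]. The second is the min-ratio cycle solver of [CKL+24, Definition 3.7 and Theorem 3.8], in the form given in [Liu25, Definition 2.1 and Theorem 4]. We set its quality parameter $q$ to the reciprocal of its approximation factor, and its step size and accuracy to $q/16$. Circulations may have entries of either sign.

PROPOSITION 2.1 ([CKL+24]). *Given a bound $A$ on the number of arcs, there are a number $q=A^{-o(1)}\le1$ and a deterministic data structure that maintains a circulation $f$ on a directed multigraph. Each arc $a$ has a weight $\omega_a>0$ and a gradient $g_a$, where $\omega_a$, $1/\omega_a$ and $|g_a|$ are at most $A^{O(1)}$. Arcs may be inserted with zero flow. The operation* Step *does one of two things.*

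- *It certifies that $\sum_a g_a\Delta_a\ge-\sum_a\omega_a|\Delta_a|$ for every circulation $\Delta$.*
- *It adds to $f$ a circulation $\Delta$ with $\sum_a\omega_a|\Delta_a|=q/16$ and $\sum_a g_a\Delta_a\le-q\sum_a\omega_a|\Delta_a|$. It then reports some arcs together with their flows. The weights and gradients of these arcs may now be changed.*

*Between operations, $\omega_a|f_a-\tilde f_a|\le q/16$, where $\tilde f_a$ is the last reported flow of $a$, or $0$ if there is none. A run with $K$ calls to* Step *makes at most $K/q$ reports and takes time $(A+K)A^{o(1)}$, including the final output of $f$.*

*The auxiliary network.* Measure flows and reservations in units of $\delta$, and lengths in units of $\lambda$, so that $\lambda=\delta=1$. Write $w_e$ for $w_e^i$. The agent always takes $\max\{l_e,\epsilon/m\}$ as its quote, so successive quotes for an edge never decrease. Set

$$\nu=\frac{\epsilon\eta}{m},\qquad \bar u=\frac{4m}{\epsilon},\qquad \zeta=\frac{\epsilon^2\nu}{100\ln m},\qquad \xi=\frac{\nu\zeta}{8\bar u}.$$

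The agent runs the solver, with $A=\lceil3/\nu\rceil=m^{O(1)}$, on a network whose arcs $a$ have a size $u_a$ and a cost $\kappa_a$. Arc $0$ is a *return arc* from $t_i$ to $s_i$, with $u_0=1$ and $\kappa_0=-1$. All other arcs are *slices*, which are created as follows.

> Open($e$): Let $y$ be the latest quote for $e$. If $y\le1$, insert a slice $a$ parallel to $e$, with quote $y_a=y$, cost $\kappa_a=y$ and size $u_a=\min\{\eta w_e,\bar u\}$.

A penalty enforces the bounds $0\le f_a\le u_a$ approximately. Define $h$ on the real line by $h(1)=0$ and $h'(s)=-1/\max\{s,\xi\}$. Put

$$\psi_a(x)=h\Big(\frac{x}{u_a}\Big)+h\Big(1-\frac{x}{u_a}\Big),\qquad \omega_a^-(x)=\frac1{\max\{x,\xi u_a\}},\qquad \omega_a^+(x)=\frac1{\max\{u_a-x,\xi u_a\}},$$

so that $\psi_a'=\omega_a^+-\omega_a^-$. Write $\tilde\omega_a^\pm=\omega_a^\pm(\tilde f_a)$. The solver is always given

$$\omega_a=\tilde\omega_a^++\tilde\omega_a^-,\qquad g_a=\kappa_a/\zeta+\tilde\omega_a^+-\tilde\omega_a^-.\tag{2.2}$$

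Let $\bar f_a$ be the point of $[0,u_a]$ nearest to $f_a$. Finally, set

$$J=1+\Big\lceil\frac{2\ln(\bar u/\nu)}{\eta}\Big\rceil,\qquad R_0=\Big\lceil\frac{16\ln N}{\eta}\Big\rceil,\qquad R_1=1+\Big\lfloor\min\Big\{LJ,\ 18\sqrt{\frac{J}{q\epsilon\nu}}\Big\}\Big\rfloor,$$

and $R=R_0+R_1+1$. Since $1/\eta=\tilde O(\epsilon^{-2})$ and $q=m^{-o(1)}$, this $R$ satisfies the bound in Lemma 2.2. Figure 2 gives the routine.

> **Stage 1** ($R_0$ rounds). Start with a list of all edges of $G_i$. In each round, take a quote $y$ for each listed edge $e$. If $y\le1$ and $y\eta w_e<\nu$, raise $w_e$ by $\eta w_e$ at quote $y$. Otherwise remove $e$ from the list.
>
> **Stage 2** ($R_1$ rounds). Start the solver with the return arc alone, and mark all edges of $G_i$ as *waiting*. In each round:
>
> 1. Take a new quote for each edge on which a slice was bought in the previous round. In the first round, do this for every edge.
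> 2. Call Open($e$) for each waiting edge $e$, and unmark it.
> 3. Call Step until it gives a certificate. After each call, do the following for every reported arc $a$.
>    - If $a$ is an unbought slice of an edge $e$ and $f_a\ge(1-\epsilon)u_a$, *buy* it: raise $w_e$ by $u_a$ at quote $y_a$, and set $\kappa_a=0$. Having bought it, call Open($e$) if $a$ was opened in an earlier round, and otherwise mark $e$ as waiting.
>    - Update $\omega_a$ and $g_a$ by (2.2).
>
> As soon as $\tilde f_0\ge3/4$, idle for the rest of Stage 2.
>
> **Stage 3** (one round). For each unbought slice $a$ of an edge $e$, raise $w_e$ by $\bar f_a$ at quote $y_a$. Give each edge a capacity equal to its total increment in Stages 2 and 3, rounded down to a multiple of $\epsilon/m$. Return a maximum $s_i$–$t_i$ flow under these capacities, scaled down to value 1 if it is larger.

Figure 2: The routine Route, in units where $\lambda=\delta=1$.

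An edge has at most one unbought slice at any time, and at most one of its slices is opened in any round.

LEMMA 2.3. *Property (i) holds. Stage 1 pays at most $2\epsilon$. Every slice has $y_au_a\ge\nu$ and $\nu\le u_a\le\bar u$.*

*Proof.* The quoted-price constraint and the bound on the quotes are immediate. For the step-size constraint, fix $e$ and $r$, and let $w$ be the value of $w_e$ at the start of round $r$. If $r$ is in Stage 1, at most one increment is involved, and its size is $\eta w$.

Otherwise, let $a_1,a_2,\dots$ be the slices of $e$ not bought before round $r$, in order of opening. If $a_3$ exists, then $a_1$ is bought in some round $r_1\ge r$, and $a_2$ is opened no earlier. So $a_3$ is opened after round $r_1$, when the quote has been renewed. Hence only $a_1$ and $a_2$ can carry quotes from round $r$ or earlier. Their sizes total at most $\eta w+\eta(1+\eta)w\le3\eta w$.

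The Stage 1 payments on an edge are all below $\nu$, and each is at least $1+\eta$ times the previous one. They sum to at most $\nu(1+\eta)/\eta\le2\epsilon/m$.

After Stage 1, every quote $y\le1$ satisfies $y\eta w_e\ge\nu$. For an edge removed from the list, this holds because quotes and reservations never decrease. An edge never removed has had its reservation multiplied by $(1+\eta)^{R_0}\ge N^8$. Since $\delta\le N^3$, it has $w_e\ge1$, and so $y\eta w_e\ge\epsilon\eta/m=\nu$. Also $y\bar u\ge4$ for every quote. Thus $y_au_a\ge\nu$, and $y_a\le1$ gives $u_a\ge\nu$. ∎

In particular, the weights and gradients (2.2) are polynomially bounded. Define three quantities:

- $Q$ is the sum of $y_au_a$ over the bought slices.
- $Z=\sum_a|f_a-\bar f_a|$ is the total violation of the bounds.
- $M$ is the sum of $\sum_a\omega_a|\Delta_a|$ over all circulations $\Delta$ added so far.

LEMMA 2.4. *Throughout Stage 2,*

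$$(1-2\epsilon)Q+\sum_{a\ \mathrm{unbought}}y_a\bar f_a+\frac{2Z}{\nu}+\frac{\zeta qM}{2}\ \le\ \bar f_0+\epsilon.\tag{2.3}$$

*Consequently $Q\le2$, $Z\le\nu$ and $M\le4/(\zeta q)$, and there are at most $3/\nu$ arcs.*

*Proof.* We track the potential

$$\Psi=(1-2\epsilon)Q+\sum_a\kappa_af_a+\zeta\sum_a\psi_a(f_a).$$

*Steps.* Suppose that Step adds $\Delta$. Every $x$ between $f_a$ and $f_a+\Delta_a$ satisfies $|x-\tilde f_a|\le q/(8\omega_a)$. The functions $1/\omega_a^\pm$ are 1-Lipschitz and $\omega_a\ge\tilde\omega_a^\pm$, so

$$|\omega_a^\pm(x)-\tilde\omega_a^\pm|\le\frac q4\,\tilde\omega_a^\pm\qquad\text{whenever }|x-\tilde f_a|\le \frac{q}{8\omega_a}.\tag{2.4}$$

Along the step, $\partial\Psi/\partial f_a$ therefore differs from $\zeta g_a$ by at most $\zeta q\omega_a/4$. Hence $\Psi$ falls by at least $(\zeta q/2)\sum_a\omega_a|\Delta_a|$.

*Insertions and purchases.* An insertion raises $\Psi$ by $\zeta h(0)=\zeta(1+\ln(1/\xi))$. The assumption $m\ge\max\{1/\epsilon,\ln N\}$ gives $1/\xi\le12800\,m^{15}$, so this increase is at most $\epsilon^2\nu$. A purchase changes $\Psi$ by

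$$(1-2\epsilon)y_au_a-y_af_a\le-\epsilon y_au_a\le-\epsilon\nu,$$

which pays for the next slice of the same edge. The return arc and the first slices add at most $(m+1)\epsilon^2\nu\le\epsilon$. Altogether, $\Psi\le\epsilon-\zeta qM/2$.

*Lower bound.* The function $\psi_a$ is nonnegative on $[0,u_a]$. For $z>0$ we have $h(-z)+h(1+z)\ge z/\xi-z\ge z/(2\xi)$. Hence $\zeta\sum_a\psi_a(f_a)\ge\zeta Z/(2\xi\bar u)=4Z/\nu$. Since $|\kappa_a|\le1$,

$$\sum_a\kappa_af_a\ge\sum_{a\ \mathrm{unbought}}y_a\bar f_a-\bar f_0-Z.$$

Combining these bounds gives (2.3). Its terms on the left are nonnegative and its right side is at most $1+\epsilon$, which bounds $Q$, $Z$ and $M$. At most $Q/\nu\le2/\nu$ slices are bought, so there are at most $m+1+2/\nu\le3/\nu$ arcs. ∎

The next lemma is the source of the convergence bound.

LEMMA 2.5. *If $\tilde f_0<3/4$ throughout Stage 2, then $D_i\ge1-4\epsilon$ at the end of the phase.*

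*Proof.* Suppose that a simple $s_i$–$t_i$ path $P$ in $G_i$, with at most $L$ edges, has final length below $1-4\epsilon$. Let $\hat y_e$ be the larger of $\epsilon/m$ and the final length of $e$. Then $\sum_{e\in P}\hat y_e\le1-3\epsilon$, and every quote for $e$ is at most $\hat y_e$. In particular, Open always inserts a slice on an edge of $P$. We derive two bounds on the number of rounds, which together contradict the choice of $R_1$.

*Reduced costs.* Each of the $R_1$ rounds ends with a certificate. Fix one round. Give each arc cost $\omega_a+g_a$ in its forward direction and $\omega_a-g_a$ in its backward direction. By the certificate there is no negative cycle. So there are node potentials whose difference $\phi_a$ across $a$ lies in $[g_a-\omega_a,\ g_a+\omega_a]$. Put $\pi_a=\zeta\phi_a-\kappa_a$, using the costs at the end of the round. By (2.2),

$$-2\zeta\tilde\omega_a^-\le\pi_a\le2\zeta\tilde\omega_a^+,\qquad\text{and}\qquad\sum_a\pi_a\Delta_a=-\sum_a\kappa_a\Delta_a\ \text{ for every circulation }\Delta.\tag{2.5}$$

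The return arc and the latest slices of the edges of $P$ form a cycle. By (2.5), the values $\pi_a$ on this cycle sum to at least $3\epsilon$. Call a slice of the cycle *full* if $\tilde f_a\ge(1-\epsilon)u_a$. The return arc has $\pi_0\le8\zeta\le\epsilon$. A slice that is not full has

$$\pi_a\le\frac{2\zeta}{\epsilon u_a}\le\frac{2\zeta y_a}{\epsilon\nu}\le\epsilon y_a,$$

so these slices contribute at most $\epsilon$ together. Therefore

$$\sum_{a\ \mathrm{full}}\pi_a\ge\epsilon.\tag{2.6}$$

A full slice has been bought and has no successor yet. By the rules of Stage 2, it was both opened and bought in this round. It also has $\omega_a\ge1/u_a$, so $f_a\ge\tilde f_a-u_a/16\ge u_a/2$. Thus its flow rose from $0$ to at least $u_a/2$ within the round.

*The first bound.* A bought slice has $y_au_a\le Q\le2$, so $u_a<\bar u$ and its size is $\eta$ times the reservation at its opening. Successive bought slices of an edge therefore grow by the factor $1+\eta$. They lie in $[\nu,\bar u]$, so each edge has at most $J$ of them. By (2.6), every round buys a slice on $P$. Hence $R_1\le LJ$.

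*The second bound.* Fix $\theta>0$. Call a round *light* if it has a full slice of size below $\theta$, and *heavy* otherwise. A slice of size below $\theta$ belongs to an edge with $\hat y_e>\nu/\theta$, and $P$ has at most $\theta/\nu$ such edges. So there are at most $J\theta/\nu$ light rounds.

Let $\pi^r$ and $\kappa^r$ be the vectors above for round $r$. Let $\Delta^r$ be the net change of $f$ in that round, which is a circulation. Write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. In a heavy round, (2.6) gives

$$\sum_a(\pi_a^r\Delta_a^r)_+\ge\epsilon\theta/2.\tag{2.7}$$

To bound the positive parts over all rounds, we bound the signed sum and the negative parts.

By (2.5), the signed sum $\sum_{r,a}\pi_a^r\Delta_a^r$ equals $-\sum_{r,a}\kappa_a^r\Delta_a^r$, which telescopes on each arc. The return arc contributes its final flow, which is at most $1+\nu\le2$. A slice contributes $-y_af_a$, evaluated at the end of the last round after which it was still unbought, or $0$ if there is no such round. This is at most $\nu$, because $f_a\ge-Z\ge-\nu$ at all times. There are at most $3/\nu$ slices, so the signed sum is at most 5.

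For the negative parts, let $x$ be the flow of $a$ at the end of round $r$, and suppose that $\Delta_a^r<0$. By (2.5), (2.4) and the fact that $\omega_a^+$ is nondecreasing,

$$(\pi_a^r\Delta_a^r)_-\le4\zeta\,\omega_a^+(x)\,|\Delta_a^r|\le4\zeta\int_x^{x+|\Delta_a^r|}\omega_a^+(z)\,dz.$$

The steps of round $r$ carry $f_a$ across the whole interval of integration. During each step, (2.4) shows that $\omega_a^+(z)$ is at most twice the current weight $\omega_a$. So the right side is at most $8\zeta$ times the contribution of arc $a$ to $M$ in round $r$. The case $\Delta_a^r>0$ is symmetric, using the nonincreasing function $\omega_a^-$. The negative parts therefore total at most $8\zeta M\le32/q$.

It follows that the positive parts total at most $37/q$. By (2.7), there are at most $74/(q\epsilon\theta)$ heavy rounds. Choosing $\theta=\sqrt{74\nu/(q\epsilon J)}$ gives

$$R_1\le\frac{J\theta}{\nu}+\frac{74}{q\epsilon\theta}\le18\sqrt{\frac{J}{q\epsilon\nu}}.$$

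But $R_1$ exceeds the smaller of the two bounds, a contradiction. ∎

*Proof of Lemma 2.2.* Property (i) is in Lemma 2.3.

For (ii), consider an $s_i$–$t_i$ cut. Since $f$ is a circulation, its net flow across the cut on slices is $f_0$. So the values $\bar f_a$ of the slices leaving the source side sum to at least $\bar f_0-Z$. The increments of Stages 2 and 3 dominate these values, and rounding loses at most $\epsilon$. By the max-flow min-cut theorem, $v\ge\bar f_0-2\epsilon$. By (2.3), Stages 2 and 3 pay at most $(v+3\epsilon)/(1-2\epsilon)\le v+6\epsilon$. Stage 1 adds at most $2\epsilon$.

For (iii), if Stage 2 stops because $\tilde f_0\ge3/4$, then $v\ge3/4-2\epsilon\ge1/2$. Otherwise Lemma 2.5 applies.

For (iv), the number of calls to Step is at most

$$16M/q+R_1\le 64/(\zeta q^2)+R_1=\tilde O(m^{1+o(1)}/\epsilon^5),$$

so Proposition 2.1 gives the stated time for Stage 2. The payments of Stages 2 and 3 total at most 2, and quotes are at least $\epsilon/m$. Hence the capacities in Stage 3 are polynomially bounded multiples of $\epsilon/m$, and that stage takes time $m^{1+o(1)}$. Stage 1 uses $O(mR_0)$ operations and accesses. The other stages use $O(1/\nu)=\tilde O(m/\epsilon^3)$ accesses. ∎

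**2.3 Our distributed MCF algorithm.** Let $x_i$ be the fraction of its demand that agent $i$ has routed. The price that an agent offers rises with the clock and falls with its own progress. Figure 3 gives the algorithm.

> - **Initialize:** Set $\beta=p\ln N$, $x_i=0$, and $w_e^i=N^{-5}$ on every edge of $G_i$.
> - For phases $t=1,\dots,T=\lceil11\beta/\epsilon\rceil$, let $\alpha_t=N^{-6p}e^{\epsilon(t-1)}$. Each *active* agent, meaning one with $x_i<1$, does the following in parallel.
>   1. Call $\mathrm{Route}(\lambda_i,\delta_i)$ with $\lambda_i=\alpha_te^{-\beta x_i}/d_i$ and $\delta_i=2\epsilon d_i/\beta$.
>   2. If the returned flow has value $v_i$, add $v_i/d_i$ to $x_i$.
> - **Output:** Agent $i$ posts the sum of its returned flows, divided by $x_i$.

Figure 3: The distributed MCF algorithm.

LEMMA 2.6. *After phase $T$, we have $\rho\le(1+O(\epsilon))C^*$, and $x_i\ge1$ for every $i$.*

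*Proof.* Extend the definitions of $\alpha_t$ and $\lambda_i$ to $t=T+1$. We first show that $\lambda_i\le e^{6\epsilon}D_i$ for every active agent at the start of every phase $t\le T+1$. For $t=1$ this holds because $D_i\ge N^{-6p}$. A successful call raises $\beta x_i$ by at least $\epsilon$, so $\lambda_i$ does not grow. After a failed call, $D_i\ge(1-4\epsilon)\lambda_i$, and $\lambda_i$ grows by a factor of at most $e^\epsilon$. This completes the induction.

Let $S_t=\sum_{i\ \mathrm{active}}e^{-\beta x_i}$, and let $\rho_t$ be the value of $\rho$, both at the start of phase $t$. Pricing an optimal $L$-short routing by the current lengths gives $\sum_id_iD_i\le C^*\sum_ec_el_e$. With (2.1), this yields

$$\alpha_tS_t=\sum_{i\ \mathrm{active}}d_i\lambda_i\le e^{7\epsilon}C^*\rho_t^{\,p-1}.\tag{2.8}$$

In phase $t$, put $\sigma_i=\beta v_i/d_i\in[0,2\epsilon]$. By Lemma 2.2, agent $i$ pays at most $(\alpha_t/\beta)e^{-\beta x_i}(\sigma_i+16\epsilon^2)$. Since $\sigma_i\le e^{2\epsilon}(1-e^{-\sigma_i})$, the total payment is at most

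$$e^{2\epsilon}\,\frac{\alpha_t}{\beta}\,\big(S_t-S_{t+1}+16\epsilon^2S_t\big).$$

Whenever $S_t>0$, Lemma 2.1(a) and (2.8) give

$$\rho_{t+1}-\rho_t\le e^{12\epsilon}\,\frac{C^*}{\beta}\Big(1-\frac{S_{t+1}}{S_t}+16\epsilon^2\Big).$$

Sum over the phases $t\le T$ with $S_t>0$. Bound $1-S_{t+1}/S_t$ by $1$ in the last of them, and by $\ln(S_t/S_{t+1})$ in the others. We have $S_1=k$, and every positive $S_t$ is at least $e^{-\beta}$. Hence

$$\rho_{T+1}\le\rho_1+e^{12\epsilon}C^*\cdot\frac{\beta+\ln k+1+16\epsilon^2T}{\beta}\le\rho_1+(1+O(\epsilon))C^*.$$

The bounds on the data give $N^{-2}\le C^*\le N^2$. So $\rho_1\le e^\epsilon N^{-4}\le\epsilon C^*$, which proves the first claim.

If some agent were still active after phase $T$, the left side of (2.8) at $t=T+1$ would be at least $N^{-6p}e^{11\beta}e^{-\beta}=N^{4p}$. The right side is at most $(2N^2)^p$, a contradiction. ∎

*Proof of Theorem 1.1.* By Lemma 2.6, the output meets every demand and is dominated by the reservations. Its congestion is thus at most $\rho\le(1+O(\epsilon))C^*$. There are $T=\tilde O(\epsilon^{-2})$ phases, so Lemma 2.2 gives the bounds on rounds, computation and accesses. ∎

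## 3 Maximum Benefit Multicommodity Flow Problem

Now each unit sent by agent $i$ earns $b_i$, and the total flow must respect the capacities. All agents offer the same price per unit of benefit, and this price rises from one *epoch* to the next. An agent does not know how much it should send in an epoch. It starts with a tiny quota and doubles it until a call fails, so that its speculative spending stays proportional to its flow. Figure 4 gives the algorithm.

> - **Initialize:** Set $T=\lceil7p\ln N/\epsilon\rceil$, $\delta_0=1/(TN^2)$, $I=\lceil\log_2(8N^2/\delta_0)\rceil$, and $w_e^i=N^{-5}$ on every edge of $G_i$.
> - For epochs $t=1,\dots,T$, let $\alpha_t=e^{\epsilon(t-T)}$ and run phases $j=0,\dots,I$.
>
>   **Phase $j$:** Each agent $i$ that has not yet failed in this epoch calls $\mathrm{Route}(\alpha_tb_i,\ 2^j\delta_0)$, in parallel.
> - **Output:** Each agent posts the sum of its returned flows, multiplied by $e^{-6\epsilon}$.

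Figure 4: The distributed MBF algorithm.

LEMMA 3.1. *All quotas used are at most $N^3$, and $\mathrm{cong}_e\le e^{6\epsilon}$ at all times. From the start of epoch $t$ onward,*

$$\rho^{p-1}\ge e^{-7\epsilon}\alpha_tB^*.\tag{3.1}$$

*Proof.* We prove the first two claims together by induction on the phases. Every increment has quote at most $\alpha_tb_i\le N$. By Lemma 2.1(b), an edge that receives an increment ends the phase with

$$\mathrm{cong}_e^{\,p-1}=c_el_e\le e^{3\epsilon}N^2\le N^3.$$

Hence $\mathrm{cong}_e\le e^{6\epsilon}\le2$. A returned flow therefore has value at most $2mU\le2N^2$. So a successful call has quota at most $4N^2$, and the next quota is at most $8N^2\le N^3$.

Since $2^I\delta_0>4N^2$, every agent fails in every epoch. By Lemma 2.2(iii), $D_i\ge(1-4\epsilon)\alpha_{t-1}b_i$ for all $i$ from the start of epoch $t$ onward. This also holds for $t=1$, because $\alpha_0=e^{-\epsilon T}\le N^{-7p}$. Pricing an optimal $L$-short flow by the current lengths gives

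$$(1-4\epsilon)\alpha_{t-1}B^*\le\sum_ec_el_e.$$

Now (2.1) gives (3.1). ∎

LEMMA 3.2. *The total benefit $B$ of the returned flows is at least $(1-O(\epsilon))B^*$.*

*Proof.* We may assume $B^*>0$, and then $B^*\ge1$. Suppose that agent $i$ sends a total of $v$ in epoch $t$. Each quota after the first is at most four times the value returned by the preceding call, so its quotas sum to at most $\delta_0+4v$. By Lemma 2.2(ii), it pays at most $\alpha_tb_i\big((1+32\epsilon)v+8\epsilon\delta_0\big)$.

Let $B_t$ be the benefit gained in epoch $t$. Since $\sum_ib_i\le N^2$, the agents together pay at most $\alpha_t\big((1+32\epsilon)B_t+8\epsilon/T\big)$ in that epoch. Apply Lemma 2.1(a) and (3.1) to every phase and sum:

$$\rho_{\mathrm{final}}-\rho_{\mathrm{initial}}\le e^{10\epsilon}\,\frac{(1+32\epsilon)B+8\epsilon}{B^*}.$$

Since $\alpha_T=1$ and $B^*\ge1$, (3.1) gives $\rho_{\mathrm{final}}\ge e^{-7\epsilon}$. Also $\rho_{\mathrm{initial}}\le\epsilon$. The lemma follows. ∎

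*Proof of Theorem 1.2.* The output is feasible by Lemma 3.1, and its benefit is at least $(1-O(\epsilon))B^*$ by Lemma 3.2. There are $T(I+1)=\tilde O(\epsilon^{-2})$ phases, so Lemma 2.2 gives the bounds on rounds, computation and accesses. ∎

## 4 Conclusions and Open Questions

For fixed $\epsilon$ and polynomially bounded data, the computation per agent is now settled up to a factor $m^{o(1)}$. We have no matching lower bound on the number of rounds. Can agents with private subgraphs and almost-linear computation converge in substantially fewer than $\sqrt m$ rounds? It would also be useful to lower the powers of $1/\epsilon$, and to find a stateless algorithm with the same computation cost.
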